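\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}

\title{Partial Identification Learning with Categorical Treatments\\ without Estimating the Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study individualized treatment rules for categorical treatments whose effects are only partially identified. The oracle inequality of Hruza et al.\ for this problem contains the error with which the identification bounds are estimated, and guarantees for debiased learners contain a power of such an error. We show that the bounds need not be estimated. Each candidate rule is paired with a certificate, which selects competing treatments and active constraints, and the rule is learned from a symmetric game between candidates. In the resulting oracle inequality the estimation error of the bounds is replaced by the slack of the best certificate. The slack is at most of the order of the error of any pilot estimate given to the learner, and it can vanish when the bounds cannot be estimated. The stochastic term is also smaller, and the factor equal to the number of treatments disappears. When the instrument is assigned with known probabilities, we obtain minimax optimal rates, which can approach $1/n$, on models where no estimator of the bounds is uniformly consistent. A slack of any fixed fraction less than one of the gap between the two best treatments does not affect the rate, whereas a slack equal to that gap can make learning impossible.
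\end{abstract}

\section{Introduction}

An individualized treatment rule (ITR) recommends a treatment on the basis of a subject's covariates. Most of the theory for learning such rules assumes that the mean outcome under each rule is identified \cite{Murphy,KT,AW}. With unmeasured confounding or noncompliance it is usually not, even if an instrumental variable (IV) is available. The data then determine only bounds \cite{Manski,BP,Sachs}, and one may look for the rule with the smallest worst-case loss over these bounds \cite{Cui}.

Pu and Zhang \cite{PZ} developed this approach for two treatments, and Hruza et al.\ \cite{H} extended it to $k$ treatments. They estimate the lower and upper bounds, at $L_1$ rates $n^{-\alpha}$ and $n^{-\beta}$, and then minimize a regularized softmax surrogate risk $\cR^s$ over a space $\cF$. Their main result \cite[Theorem 5.2]{H} is
\begin{equation}\label{eq:old}
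\E\cR^s(\hat f_s)-\inf_{f\in\cF}\cR^s(f)\le a_\cF(\lambda)+O\big((n\lambda)^{-1/2}+n^{-\alpha}+n^{-\beta}\big),
\end{equation}
where $a_\cF(\lambda)$ is the regularization error. Passing from the surrogate to the induced rule costs a further factor $k$.

Localized generalization bounds such as \cite{RK} address the term $(n\lambda)^{-1/2}$, but not the last two terms. The best results we know for those use debiasing. D'Adamo \cite{DA} and Ben-Michael \cite{BM} replace the nuisance error by a higher power of it, under margin conditions on ties between the constraints that define the bounds. Zhang, Luo and He \cite{ZLH} combine debiasing with smoothing. All these guarantees require that the regression functions entering the bounds can be estimated. This contrasts with a randomized trial with full compliance, where a rule can be learned without any outcome regression \cite{KT}.

In this paper we remove that requirement. We construct a learner whose rule $\hat g$ has worst-case risk
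\begin{equation}\label{eq:new}
\E\cR(\hat g)-\inf_{f\in\cF}\cR^s(f)\le a_\cF(\lambda)+\cS(\lambda)+O\big((n\lambda^{v/2})^{-2/(4-v)}\big),\qquad 0<\lambda\le 1,
\end{equation}
where $v\le2$ is the entropy exponent. The term $\cS(\lambda)$ measures how well one can approximate \emph{which} competitor and \emph{which} constraint attain the worst case. Under the assumptions of \cite{H} it is $O(n^{-\alpha}+n^{-\beta}+n^{-1})$, so \eqref{eq:new} is at least as strong as \eqref{eq:old} and has no factor $k$. With known instrument probabilities it can be small for arbitrarily rough bounds. A localized form of \eqref{eq:new} charges a certificate only where its slack is comparable to the gap between the two best treatments. It gives fast rates with matching lower bounds, and needs no margin condition on the constraints.

Several ingredients come from earlier work. Ji, Lei and Spector \cite{JLS} use the fact that any choice of dual variables gives a valid bound that can be estimated by weighting. In sensitivity models, policies have been optimized against an adversary \cite{KZ} and jointly with dual variables \cite{IHK}. Estimation by antisymmetric pairwise comparisons underlies $\rho$-estimation \cite{BBS}, and our solution concept is the von Neumann winner of \cite{Dudik}. Our contribution is a comparison that ranks rules by worst-case risk although this risk need not be estimable, together with the resulting upper and lower bounds.

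Section~\ref{sec:setup} describes the setting. Section~\ref{sec:cert} introduces certificates and Section~\ref{sec:game} the learner. Section~\ref{sec:theory} contains the oracle inequality, Section~\ref{sec:lower} the lower bounds and Section~\ref{sec:disc} a discussion. Proofs are in the appendix.

\section{Problem Setup}\label{sec:setup}

\subsection{Notation}

We observe i.i.d.\ copies $O_1,\dots,O_n$ of a vector $O$ consisting of covariates $X\in\mathcal X$, a treatment $A\in\cA=\{1,\dots,k\}$ with $k\ge2$, an outcome $Y$ and possibly an instrument $Z$. We write $P$ and $P_n$ for population and sample means, and $[t]_+=\max(t,0)$. Functions fitted on a separate sample are treated as fixed.

Let $L_a(x)\le\E[Y(a)\mid X=x]\le U_a(x)$ be bounded measurable identification bounds. The worst-case loss and risk of \cite{H} are
\[
\cL(x,a)=\max_{b\ne a}U_b(x)-L_a(x),\qquad \cR(g)=\E\,\cL(X,g(X)).
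\]
The risk is minimized by any measurable $g^*$ with $g^*(x)\in\arg\min_a\cL(x,a)$. Put $c_a(x)=\cL(x,a)-\cL(x,g^*(x))$, and let the \emph{gap} be $\Delta(x)=\min_{a\ne g^*(x)}c_a(x)$. Ties are allowed and give $\Delta(x)=0$.

Let $w_1,\dots,w_k\in\mathbb R^{k-1}$ be the unit vertices of a centered regular simplex \cite{ZL}, and let $\cF$ be an inner product space of measurable maps $f:\mathcal X\to\mathbb R^{k-1}$. As in \cite{H}, define
\begin{gather*}
p_a(x,f)=\frac{e^{\langle w_a,f(x)\rangle}}{\sum_be^{\langle w_b,f(x)\rangle}},\qquad
\cR^s(f)=\E\sum_ap_a(X,f)\cL(X,a),\\
a_\cF(\lambda)=\inf_{f\in\cF}\{\cR^s(f)+\lambda\|f\|^2\}-\inf_{f\in\cF}\cR^s(f).
\end{gather*}
The excess risks are $\cE(g)=\cR(g)-\cR(g^*)$ and $\cE^s(f)=\cR^s(f)-\cR(g^*)$.

\subsection{Partial Identification}

Our learner uses the data through scores.

\begin{definition}
\textbf{Scores} are known measurable functions $C_{abj}(O)$, indexed by $a\ne b$ in $\cA$ and $j$ in a finite set $\cJ$, with values in a common interval of length $B>0$. We put $m_{abj}(x)=\E[C_{abj}(O)\mid X=x]$. The scores are \textbf{exact} if $\min_jm_{abj}=U_b-L_a$ for all $a\ne b$.
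\end{definition}

For bounds derived by linear programming \cite{BP,Sachs}, $U_b$ is a minimum and $L_a$ a maximum of finitely many affine functions of the probabilities $q_{yaz}(x)=\Pr(Y=y,A=a\mid Z=z,X=x)$. Hence $U_b-L_a=\min_j\Lambda_{abj}(q)$ for known affine maps $\Lambda_{abj}$. Let $e_z(x)=\Pr(Z=z\mid X=x)$. Given a bounded $\hat q$ and an $\hat e$ bounded away from zero, take
\begin{equation}\label{eq:score}
C_{abj}=\Lambda_{abj}(\tilde q),\qquad
\tilde q_{yaz}=\hat q_{yaz}(X)+\frac{1\{Z=z\}}{\hat e_z(X)}\big(1\{Y=y,A=a\}-\hat q_{yaz}(X)\big).
\end{equation}
These are the usual doubly robust scores, and
\begin{equation}\label{eq:bias}
\E[\tilde q_{yaz}\mid X]-q_{yaz}=(e_z/\hat e_z-1)(q_{yaz}-\hat q_{yaz}).
\end{equation}
Suppose that $e$ is known and bounded away from zero, as in a trial with noncompliance or a study with no instrument. Then $\hat e=e$ and $\hat q=0$ give exact scores with nothing estimated.

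\section{Certificates for Categorical Treatment}\label{sec:cert}

With exact scores, $\cL(x,a)=\max_{b\ne a}\min_jm_{abj}(x)$. To show that this loss is large it suffices to name a competitor $b$. To show that it is small it suffices to name a constraint $j$ for each competitor. We parametrize both choices in the same way as the rule.

Let $\mathcal H$ and $\mathcal U$ be inner product spaces of measurable arrays $h(x)=(h_{ab}(x))$ and $u(x)=(u_{abj}(x))$. Fix measurable \emph{reference} probability vectors $(\pi_{b|a}(x))_{b\ne a}$ and $(\pi_{j|ab}(x))_{j\in\cJ}$, for example uniform ones, and put
\[
p_{b|a}(x,h)=\frac{\pi_{b|a}(x)e^{h_{ab}(x)}}{\sum_{b'\ne a}\pi_{b'|a}(x)e^{h_{ab'}(x)}},\qquad
p_{j|ab}(x,u)=\frac{\pi_{j|ab}(x)e^{u_{abj}(x)}}{\sum_{j'}\pi_{j'|ab}(x)e^{u_{abj'}(x)}}.
\]
We call $(h,u)$ a \emph{certificate} and $\theta=(f,h,u)\in\Theta=\cF\times\mathcal H\times\mathcal U$ a \emph{candidate}, with $\|\theta\|^2=\|f\|^2+\|h\|^2+\|u\|^2$. The numbers $\langle w_a,f(x)\rangle$, $h_{ab}(x)$ and $u_{abj}(x)$ are its \emph{logits}.

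\begin{definition}
The lower and upper evaluations of treatment $a$ are
\[
\underline\cL_h(x,a)=\sum_{b\ne a}p_{b|a}(x,h)\min_jm_{abj}(x),\qquad
\overline\cL_u(x,a)=\max_{b\ne a}\sum_jp_{j|ab}(x,u)m_{abj}(x).
\]
The \textbf{slack} of the certificate at $a$ is
\[
S_a(x,h,u)=\overline\cL_u(x,a)-\cL(x,a)+\max_{a'\ne a}\big\{\cL(x,a')-\underline\cL_h(x,a')\big\}.
\]
\end{definition}

The certificate shows an advantage $\underline\cL_h(x,a')-\overline\cL_u(x,a)$ of $a$ over $a'$, and the slack is the most by which this falls short of the true advantage. With exact scores, it is zero when the right indices are selected, whatever the values of the bounds.

\section{Symmetric Comparison of Candidates}\label{sec:game}

Two candidates $\theta$ and $\theta'=(f',h',u')$ are compared only where they choose different treatments. There, each names a competitor to the other's treatment, and the other answers with a constraint.

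\begin{definition}
Let $V_a(O;u,h')=\sum_{b\ne a}\sum_jp_{b|a}(X,h')p_{j|ab}(X,u)C_{abj}(O)$. The \textbf{comparison loss} of $\theta$ against $\theta'$ and its regularized empirical version are
\begin{align*}
\Psi(O;\theta,\theta')&=\sum_{a\ne a'}p_a(X,f)\,p_{a'}(X,f')\big\{V_a(O;u,h')-V_{a'}(O;u',h)\big\},\\
\hat\Psi(\theta,\theta')&=P_n\Psi(\cdot\,;\theta,\theta')+\lambda\|\theta\|^2-\lambda\|\theta'\|^2 .
\end{align*}
\end{definition}

Since $\hat\Psi(\theta,\theta')=-\hat\Psi(\theta',\theta)$, this defines a symmetric zero-sum game. The learner draws a candidate from an approximate equilibrium, which exists by Lemma~\ref{lem:exist}.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Find a finitely supported distribution $\hat\Pi$ on $\Theta$ such that
\begin{equation}\label{eq:equil}
\sup_{\theta'\in\Theta}\int\hat\Psi(\theta,\theta')\,d\hat\Pi(\theta)\le B/n.
\end{equation}
\item Draw $(\hat f,\hat h,\hat u)$ from $\hat\Pi$, and draw independent standard Gumbel variables $\xi_1,\dots,\xi_k$.
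\item Return $\hat g(x)=\arg\max_a\{\langle w_a,\hat f(x)\rangle+\xi_a\}$, with ties broken by index.
\end{enumerate}

The draws are made once, so the output is a deterministic rule. By the classical Gumbel representation of the softmax (see \cite{LS}), $\Pr(\hat g(x)=a\mid\hat f)=p_a(x,\hat f)$ for every $x$. Fubini's theorem gives
\begin{equation}\label{eq:gumbel}
\E\cR(\hat g)=\E\cR^s(\hat f),
\end{equation}
which is why no factor $k$ appears. Here and below, expectations include the learner's draws.

\section{Theoretical Properties}\label{sec:theory}

A \emph{contrast} at $x$ is one of the linear functionals that map $\theta$ to
\[
\langle w_a-w_{a'},f(x)\rangle,\qquad h_{ab}(x)-h_{ab'}(x),\qquad u_{abj}(x)-u_{abj'}(x).
\]
We may thus regard $\theta$ as a real function on the set of all contrasts.

\begin{assumption}[Bounded contrasts]\label{as:bdd}
$\Theta$ is separable and every contrast has norm at most $\kappa$, where $\kappa>0$.
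\end{assumption}

\begin{assumption}[Entropy]\label{as:ent}
There are $K>0$ and $v\in(0,2)$ such that the unit ball $\mathcal B$ of $\Theta$ satisfies $\log N(\epsilon,\mathcal B,L_2(Q))\le K\epsilon^{-v}$ for all $\epsilon>0$ and all finitely supported distributions $Q$ on the contrasts.
\end{assumption}

\begin{assumption}[Margin]\label{as:margin}
There are $C_0>0$ and $\gamma\ge0$ such that $\Pr(\Delta(X)\le t)\le C_0t^\gamma$ for all $t>0$.
\end{assumption}

Only Assumption~\ref{as:bdd} is needed throughout. Assumption~\ref{as:margin} is the usual condition on the decision boundary \cite{AT}, and always holds with $\gamma=0$ and $C_0=1$. Under Assumption~\ref{as:ent} put $K_v=4K/(2-v)$. Without it, put $v=2$ and $K_v=\kappa^2$. In both cases let
\[
\omega=\frac{144B^2K_v}{n\lambda^{v/2}}.
\]

\begin{theorem}[Oracle inequality]\label{thm:main}
Let Assumption~\ref{as:bdd} hold, and run Algorithm 1 with any scores and any $\lambda>0$. For every $\theta=(f,h,u)\in\Theta$, $\rho\in[0,1)$ and $\epsilon>0$,
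\begin{align*}
(1-\rho)\,\E\cE(\hat g)\le{}&(1+\rho)\,\cE^s(f)+\lambda\|\theta\|^2+\epsilon+\frac Bn\\
&+\E\sum_ap_a(X,f)\big[S_a(X,h,u)+\omega\epsilon^{v/2-1}-\rho\Delta(X)\big]_+ .
\end{align*}
\end{theorem}

The learner does not depend on $\rho$ or $\epsilon$. The choice $\rho=0$ gives an inequality with leading constant one, in terms of
\[
\cS(\lambda)=\inf_{h,u}\Big\{\E\max_a[S_a(X,h,u)]_++\lambda\|h\|^2+\lambda\|u\|^2\Big\}.
\]

\begin{corollary}\label{cor:sharp}
Under Assumption~\ref{as:bdd},
\[
\E\cR(\hat g)=\E\cR^s(\hat f)\le\inf_{f\in\cF}\cR^s(f)+a_\cF(\lambda)+\cS(\lambda)+2\omega^{2/(4-v)}+B/n .
\]
\end{corollary}

For $\rho>0$ a certificate need not be accurate. It only has to preserve part of the gap. Define
\[
a_\Theta(\lambda)=\inf_{\theta\in\Theta}\Big\{\cE^s(f)+\lambda\|\theta\|^2+\E\sum_ap_a(X,f)\big[S_a(X,h,u)-\tfrac12\Delta(X)\big]_+\Big\}.
\]

\begin{corollary}\label{cor:fast}
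Under Assumptions~\ref{as:bdd} and~\ref{as:margin}, with $\chi=\frac{2+\gamma}{1+\gamma}-\frac v2$,
\[
\E\cE(\hat g)\le7a_\Theta(\lambda)+4(1+4^\gamma C_0)\,\omega^{1/\chi}+4B/n .
\]
Suppose also that $a_\Theta(\lambda)\le C_1\lambda^r$ for all $\lambda\in(0,1]$, where $0<r<1$. Define $\varepsilon_n$ by
\begin{equation}\label{eq:rate}
\varepsilon_n=n^{-1/\chi_*},\qquad \chi_*=\frac{2+\gamma}{1+\gamma}+\frac{v(1-r)}{2r}.
\end{equation}
Then $\lambda=\varepsilon_n^{1/r}$ gives $\E\cE(\hat g)\le C\varepsilon_n$, where $C$ depends only on $B,K_v,v,\gamma,C_0,C_1$. The same holds, with other constants, if the fraction $\frac12$ in $a_\Theta$ is replaced by any $\rho_0\in[0,1)$.
\end{corollary}

\subsection{Verification of Assumptions}

Suppose that $\cF$, $\mathcal H$ and $\mathcal U$ are products of a separable reproducing kernel Hilbert space whose kernel is bounded by one. Then Assumption~\ref{as:bdd} holds with $\kappa=2$. For $v=2$ the constant in $\omega$ therefore involves $k$ and $|\cJ|$ only through $B$. This is useful because sharp IV bounds can have exponentially many terms \cite{Bou}.

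Each contrast at $x$ is at most twice the Euclidean norm of $f(x)$, $h(x)$ or $u(x)$. Hence Assumption~\ref{as:ent} holds when each of the three spaces satisfies the entropy condition of \cite{H}. For the Gaussian kernel on a compact set it holds with every $v\in(0,2)$, since the unit ball has polylogarithmic entropy in supremum norm \cite{Kuhn}.

We now bound the slack in two ways. The first uses pilot estimates.

\begin{proposition}\label{prop:pilot}
Let $m^\circ_{abj}$ be functions with $\min_jm^\circ_{abj}=U_b-L_a$, and let $\hat m_{abj}$ be pilot estimates. Put $\delta_1=\max_{a,b,j}|\hat m_{abj}-m^\circ_{abj}|$ and $\delta_2=\max_{a,b,j}|m_{abj}-m^\circ_{abj}|$. Suppose that $\pi_{\cdot|ab}$ gives mass at least $1-1/n$ to a minimizer of $j\mapsto\hat m_{abj}$, and $\pi_{\cdot|a}$ gives mass at least $1-1/n$ to a maximizer of $b\mapsto\min_j\hat m_{abj}$. Then, for all $\lambda>0$,
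\[
\cS(\lambda)\le4\E\delta_1(X)+2\E\delta_2(X)+2B/n .
\]
\end{proposition}

\begin{remark}
Under the assumptions of \cite[Theorem 5.2]{H}, with $\cF$ separable, take $|\cJ|=1$, $\mathcal H=\mathcal U=\{0\}$ and $C_{ab}=\hat m_{ab}=\hat U_b-\hat L_a$. Averaging Corollary~\ref{cor:sharp} over the pilot sample gives
\[
\E\cR(\hat g)-\inf_{\cF}\cR^s\le a_\cF(\lambda)+O\big((n\lambda^{v/2})^{-2/(4-v)}+n^{-\alpha}+n^{-\beta}\big).
\]
For $\lambda\le1$ and $n\lambda\to\infty$ the first remainder is $o((n\lambda)^{-1/2})$. With the scores \eqref{eq:score} and $\hat m_{abj}=\Lambda_{abj}(\hat q)$, identity \eqref{eq:bias} likewise gives $\cS(\lambda)=O(\E\|\hat q(X)-q(X)\|+1/n)$, whether or not $\hat e$ is consistent.
\end{remark}

The second bound uses no estimates. With exact scores, define the \emph{regret} of a treatment, a competitor and a constraint to be $c_a$, $\cL(\cdot,a)-(U_b-L_a)$ and $m_{abj}-(U_b-L_a)$, respectively.

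\begin{example}\label{ex:rough}
Let the scores be exact, and let all reference weights be at least $\pi_0\in(0,1/k]$. Suppose there are $\theta^\circ\in\Theta$ and $\nu>0$ with the following property: at every $x$ and in each softmax, an option whose logit under $\theta^\circ$ lies $y$ below the largest logit has regret at most $y^\nu$. Then
\[
\max\{a_\Theta(\lambda),\cS(\lambda)\}\le C_\nu\big(\lambda\|\theta^\circ\|^2\log^2(e/\pi_0)\big)^{\nu/(\nu+2)} .
\]
\end{example}

This condition imposes no continuity on the bounds. It is preserved when all $m_{abj}$ are multiplied by a common measurable function with values in $[0,1]$, or shifted by a common function. For Gaussian kernels and uniform references, Corollary~\ref{cor:fast} then gives the rate $n^{-(1+\gamma)/(2+\gamma)+\eta}$ for every $\eta>0$. If the references of Proposition~\ref{prop:pilot} spread mass $1/n$ uniformly, then $\log(e/\pi_0)=O(\log n)$, and a single learner satisfies both bounds.

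\section{Lower Bounds}\label{sec:lower}

For the lower bounds we use a binary outcome and no instrument. With $q_{ya}(x)=\Pr(Y=y,A=a\mid X=x)$, the sharp bounds \cite{Manski} are $L_a=q_{1a}$ and $U_a=1-q_{0a}$. The scores
\[
C_{ab}=1-1\{Y=0,A=b\}-1\{Y=1,A=a\}
\]
are exact, with $|\cJ|=B=1$. We take uniform references.

Fix $v\in(0,2)$ and $\mathcal X=[0,1)\cup\{2\}$. Let $\mathcal W$ be the periodic Sobolev space of order $1/v$ on $[0,1)$, extended by a free value at the point $2$. In terms of Fourier coefficients,
\[
\|\varphi\|^2=\varphi(2)^2+\sum_{l\in\mathbb Z}(1+|l|)^{2/v}|\hat\varphi_l|^2.
\]
Its unit ball is uniformly bounded and has entropy $O(\epsilon^{-v})$ in supremum norm \cite{BS}. Thus $\cF=\mathcal W^{k-1}$ and $\mathcal H=\mathcal U=\{0\}$ satisfy Assumptions~\ref{as:bdd} and~\ref{as:ent}. Let $\mathcal P$ be the set of laws that satisfy Assumption~\ref{as:margin} with $C_0=4^\gamma$ and have $a_\Theta(\lambda)\le C_1\lambda^r$ on $(0,1]$.

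\begin{theorem}\label{thm:lower}
Let $k\ge2$, $v\in(0,2)$, $r\in(0,1)$ and $\gamma\ge0$. There are $C_1,c>0$ such that the following hold for every $n$. Learners may be randomized and may return any measurable rule.
\begin{enumerate}
\item[(a)] Every learner $\tilde g$ has $\sup_{\mathcal P}\E\cE(\tilde g)\ge c\,\varepsilon_n$.
\item[(b)] Every estimator $\hat L_1$ has $\sup_{\mathcal P}\E|\hat L_1(X)-L_1(X)|\ge1/32$.
\item[(c)] Let $k=3$ and $0<\delta\le1/12$. For every learner $\tilde g$ there is a law under which $g^*$ is constant, $S_a(x,0,0)=\Delta(x)=\delta$ for all $a$ and $x$, and $\E\cE(\tilde g)\ge\delta/2$.
\end{enumerate}
\end{theorem}

By (a), the rate in Corollary~\ref{cor:fast} is minimax optimal on $\mathcal P$, with no logarithmic gap. By (b), a guarantee that needs consistent estimates of the bounds gives no uniform rate on $\mathcal P$. In (c), the slack contributes $(1-\rho)^{-1}[\delta-\rho\delta]_+=\delta$ to the bound of Theorem~\ref{thm:main}. This contribution is therefore necessary up to a factor two, for every $\rho$. Part (c) also shows that Corollary~\ref{cor:fast} fails at $\rho_0=1$.

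\section{Discussion}\label{sec:disc}

A minimax rule can be learned without learning the identification bounds. It suffices that the function spaces contain a good rule together with a certificate that preserves a fixed fraction of its advantage. Pilot estimates remain useful, since they supply one such certificate through the reference weights.

The result has limitations. By Theorem~\ref{thm:lower}(c), a simple optimal rule alone is not enough, so the bound-estimation term cannot be deleted without replacement. If the instrument probabilities are unknown, the product \eqref{eq:bias} remains in the slack. The choice of $\lambda$ in Corollary~\ref{cor:fast} depends on $r$, $v$ and $\gamma$. Finally, like the objective in \cite{H}, the game is nonconvex, and we give no guarantee on the time needed to solve it.

\appendix

\section{Additional Results}

All three lemmas are stated under Assumption~\ref{as:bdd}.

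\begin{lemma}\label{lem:exist}
A finitely supported $\hat\Pi$ satisfying \eqref{eq:equil} exists and can be chosen as a measurable function of the sample.
\end{lemma}

The next lemma adapts the optimal design argument of Kiefer and Wolfowitz \cite{KW}.

\begin{lemma}\label{lem:design}
Represent finitely many contrasts by vectors $z_1,\dots,z_M$ in the completion of $\Theta$, and let $\mathbb V$ be their span. Let $\tau>0$ and $H=K_v\tau^{-v/2}$. There is a positive semidefinite operator $\Sigma$ on $\mathbb V$ such that
\[
\log\det(I+\Sigma/\tau)\le H,\qquad \max_i z_i^\top(\Sigma+\tau I)^{-1}z_i\le H .
\]
\end{lemma}

The last lemma controls the sampling error. Its proof uses offset symmetrization \cite{LRS}, Gaussian changes of measure for softmax policies \cite{LS}, and smoothing at successive scales, as in \cite{LN}.

\begin{lemma}\label{lem:dev}
Fix $\theta\in\Theta$ and $\epsilon>0$, and suppose that $t=\omega\epsilon^{v/2-1}\le B$. Let $d(x;\theta')=\sum_{a\ne a'}p_a(x,f)p_{a'}(x,f')$. Then
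\[
\E\sup_{\theta'\in\Theta}\big\{(P-P_n)\Psi(\cdot\,;\theta',\theta)-tPd(\cdot\,;\theta')-\lambda\|\theta'\|^2\big\}\le\epsilon .
\]
\end{lemma}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$, put $t=\omega\epsilon^{v/2-1}$, and let $d$ be as in Lemma~\ref{lem:dev}. We first compare an arbitrary $\theta'$ with $\theta$ at a fixed $x$. Write $p_a=p_a(x,f)$, $p'_a=p_a(x,f')$ and $S_a=S_a(x,h,u)$. Whatever $u'$ and $h'$ are,
\[
\E[V_{a'}(O;u',h)\mid X=x]\ge\underline\cL_h(x,a'),\qquad
\E[V_a(O;u,h')\mid X=x]\le\overline\cL_u(x,a).
\]
For $a\ne a'$, the definition of the slack gives $\underline\cL_h(x,a')-\overline\cL_u(x,a)\ge c_{a'}-c_a-S_a$. Also $\Delta\le c_a+c_{a'}$, because one of the two treatments differs from $g^*(x)$. Therefore
\begin{align*}
\E[\Psi(O;\theta',\theta)\mid X=x]-t\,d(x;\theta')
&\ge\sum_{a\ne a'}p_ap'_{a'}\{c_{a'}-c_a-S_a-t\}\\
&\ge\sum_{a\ne a'}p_ap'_{a'}\big\{(1-\rho)c_{a'}-(1+\rho)c_a-[S_a+t-\rho\Delta]_+\big\}.
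\end{align*}
For $a=a'$ the last expression in braces is nonpositive, so we may include these terms in the sum. Integrating over $x$ yields
\begin{equation}\label{eq:compare}
P\Psi(\cdot\,;\theta',\theta)-tPd(\cdot\,;\theta')\ge(1-\rho)\cE^s(f')-(1+\rho)\cE^s(f)-\E\sum_ap_a[S_a+t-\rho\Delta]_+ .
\end{equation}
Only the certificate of $\theta$ appears on the right. Nothing is required of the certificate that the learner finds.

Next we claim that
\begin{equation}\label{eq:stoch}
\E\int\big\{P\Psi(\cdot\,;\theta',\theta)-tPd(\cdot\,;\theta')\big\}\,d\hat\Pi(\theta')\le\lambda\|\theta\|^2+\epsilon+B/n .
\end{equation}
If $t>B$, the integrand is nonpositive since $|\Psi|\le Bd$. Otherwise Lemma~\ref{lem:dev} bounds the left side by
\[
\epsilon+\E\int\big\{P_n\Psi(\cdot\,;\theta',\theta)+\lambda\|\theta'\|^2\big\}\,d\hat\Pi(\theta')
=\epsilon+\lambda\|\theta\|^2+\E\int\hat\Psi(\theta',\theta)\,d\hat\Pi(\theta'),
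\]
and \eqref{eq:equil} proves the claim. Average \eqref{eq:compare} over $\hat\Pi$ and the sample, and apply \eqref{eq:stoch} and \eqref{eq:gumbel}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Take $\rho=0$ and $\epsilon=\omega^{2/(4-v)}$, so that $\omega\epsilon^{v/2-1}=\epsilon$. Use $\sum_ap_a[S_a+\epsilon]_+\le\max_a[S_a]_++\epsilon$, and minimize separately over $f$ and $(h,u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Take $\rho=3/4$ and $\epsilon=\omega^{1/\chi}$. Then $t=\omega\epsilon^{v/2-1}=\epsilon^{1/(1+\gamma)}$, and
\[
[S_a+t-\tfrac34\Delta]_+\le[S_a-\tfrac12\Delta]_++t\,1\{\Delta\le4t\}.
\]
The last term has mean at most $4^\gamma C_0\epsilon$. Multiplying Theorem~\ref{thm:main} by four proves the first claim. If $\lambda=\varepsilon_n^{1/r}$, then $\omega=144B^2K_v\varepsilon_n^{\chi}$, and $1/n\le\varepsilon_n$ because $\chi_*>1$. This proves the rate. For a general $\rho_0$, take $\rho=(1+\rho_0)/2$, which changes the indicator to $1\{\Delta\le2t/(1-\rho_0)\}$.
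\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The payoff $\hat\Psi(\theta,\theta')$ depends on $\theta'$ only through $\|\theta'\|^2$ and its finitely many softmax weights at $X_1,\dots,X_n$. It is Lipschitz in this vector, uniformly in $\theta$. On the ball $\lambda\|\theta'\|^2\le2B$ the vector is bounded. Hence there is a finite set $\Theta_1\ni0$ such that each $\theta'$ in the ball has a $\theta''\in\Theta_1$ with
\[
\sup_\theta|\hat\Psi(\theta,\theta')-\hat\Psi(\theta,\theta'')|\le B/(2n).
\]
Outside the ball, $\hat\Psi(\theta,\theta')\le\hat\Psi(\theta,0)$ because $|\Psi|\le B$. By von Neumann's minimax theorem, the antisymmetric matrix game on $\Theta_1$ has value zero. Its optimal strategy therefore satisfies \eqref{eq:equil} with $B/(2n)$.

By continuity, \eqref{eq:equil} then holds for some mixture with rational weights of points from a fixed countable dense subset of $\Theta$. Take the first such mixture in a fixed enumeration. This choice is measurable, since the supremum in \eqref{eq:equil} may be restricted to that subset.
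\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Let $\Sigma=\sum_iQ_iz_iz_i^\top$ maximize $\log\det(I+\Sigma/\tau)$ over probability vectors $Q$, and let $\sigma_l$ be its eigenvalues. The derivative in the direction of the point mass at $i$ is nonpositive. Thus
\[
z_i^\top(\Sigma+\tau I)^{-1}z_i\le\sum_l\frac{\sigma_l}{\sigma_l+\tau}\le\sum_l\log(1+\sigma_l/\tau),
\]
and it remains to bound the last sum by $H$. If $v=2$, it is at most $\tr\Sigma/\tau\le\kappa^2/\tau$.

Under Assumption~\ref{as:ent}, the closure of $\mathcal B$ in $L_2(Q)$ is an ellipsoid with semi-axes $\sqrt{\sigma_l}$. Project a cover of radius $\sqrt s$ onto the axes with $\sigma_l>s$ and compare volumes. This gives $\sum_l[\log(\sigma_l/s)]_+\le2Ks^{-v/2}$. Now average over $s\in(0,\tau)$. The right side becomes $H$. The $l$th term on the left becomes $\sigma_l/\tau$ if $\sigma_l\le\tau$, and $1+\log(\sigma_l/\tau)$ otherwise. In both cases it is at least $\log(1+\sigma_l/\tau)$.
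\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
\emph{Symmetrization.} Put $\psi=\Psi(\cdot\,;\theta',\theta)-\frac t2d$, so that
\[
(P-P_n)\Psi-tPd=(P-P_n)\psi-\tfrac t2(P+P_n)d .
\]
By Jensen's inequality we may replace $P$ by the mean $P_n'$ over an independent sample. The term $(P_n'+P_n)d$ is unchanged when observations are swapped between the samples. We can therefore insert independent uniform signs $\zeta_i$ and split the supremum into two halves. It suffices to show, for every fixed sample, that
\begin{equation}\label{eq:offset}
\E_\zeta\sup_{\theta'}\Big\{\sum_i\zeta_i\psi_i-\frac t2\sum_id_i-\frac n2\big(\epsilon+\lambda\|\theta'\|^2\big)\Big\}\le0,
\end{equation}
where $\psi_i$ and $d_i$ are the values at $O_i$.

Apply Lemma~\ref{lem:design} to all contrasts at $X_1,\dots,X_n$, with $\tau=\lambda/\epsilon$. The functions $\psi_i$ and $d_i$ depend on $\theta'$ only through its projection $y$ on $\mathbb V$. This projection maps $\Theta$ onto $\mathbb V$, and $\|y\|\le\|\theta'\|$. Set
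\[
G=\frac{(\Sigma+\tau I)^{-1}}{9H},\qquad G_0=\frac{I}{9H\tau},\qquad \mathsf D\varphi=\tr(G\nabla^2\varphi).
\]
Each of these contrasts $z$ satisfies $z^\top Gz\le1/9$.

\emph{Derivatives.} Expand $\Psi$ over the two treatments, the two competitors and the two constraints. This gives
\[
d_i=\sum_lW_l\in[0,1],\qquad \psi_i=\sum_lb_lW_l,\qquad |b_l|\le B+t/2\le\tfrac32B,
\]
where the $b_l$ do not depend on $y$, and each $W_l$ is a nonnegative constant times a product of three softmax weights of $\theta'$. Thus $W_l$ is a multiple of $e^{-\varphi}$, where $\varphi$ is a sum of three functions of the form $\log\sum_j\pi_je^{\langle z_j,y\rangle}$ with contrasts $z_j$. The gradient of such a function is a weighted mean of the $z_j$, and its Hessian is their covariance under the same weights. Hence $\nabla\varphi^\top G\nabla\varphi$ and $\mathsf D\varphi$ both lie in $[0,1]$. Since $\mathsf DW_l=W_l(\nabla\varphi^\top G\nabla\varphi-\mathsf D\varphi)$, we obtain
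\begin{equation}\label{eq:lap}
|\psi_i|\le\tfrac32Bd_i,\qquad|\mathsf D\psi_i|\le\tfrac32Bd_i,\qquad \mathsf Dd_i\le d_i .
\end{equation}
Let $T_s\varphi(y)$ be the mean of $\varphi$ under $\mathcal N(y,sG)$. The functions $\psi_i$ and $d_i$ have bounded derivatives, so they satisfy the heat equation $\partial_sT_s=\frac12T_s\mathsf D$. Consequently
\begin{equation}\label{eq:heat}
T_sd_i\le e^{s/2}d_i,\qquad \psi_i=T_1\psi_i+\frac12\int_0^1T_s(-\mathsf D\psi_i)\,ds .
\end{equation}

\emph{Change of measure.} Let $0<s\le1$ and $\Gamma(y)=H(1+\tau\|y\|^2)$. Since $G\preceq G_0$, the formula for the divergence between Gaussians gives
\[
\mathrm{KL}\big(\mathcal N(y,sG)\,\|\,\mathcal N(0,sG_0)\big)\le\frac12\log\det(I+\Sigma/\tau)+\frac{9H\tau\|y\|^2}{2s}\le\frac{9\Gamma(y)}{2s}.
\]
Let $(\phi_i)$ be either $(\psi_i)$ or $(-\mathsf D\psi_i)$. By \eqref{eq:lap} and \eqref{eq:heat}, $T_s(\phi_i^2)\le\frac94e^{1/2}B^2d_i\le4B^2d_i$. Put $\eta=t/(8B^2\sqrt s)$ and
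\[
M_s=\int\exp\Big(\eta\sum_i\zeta_i\phi_i-\frac{\eta^2}2\sum_i\phi_i^2\Big)\,d\mathcal N(0,sG_0).
\]
Then $\E_\zeta M_s\le1$, because $\cosh x\le e^{x^2/2}$. We use the Donsker--Varadhan inequality $\int F\,dQ\le\mathrm{KL}(Q\|Q_0)+\log\int e^F\,dQ_0$ and the bound $\log M_s\le M_s-1$. For all $y$ simultaneously,
\begin{align*}
\sum_i\zeta_iT_s\phi_i(y)&\le2\eta B^2\sum_id_i(y)+\frac{9\Gamma(y)}{2s\eta}+\frac{M_s-1}\eta\\
&=\frac1{\sqrt s}\Big\{\frac t4\sum_id_i(y)+\frac{36B^2\Gamma(y)}t\Big\}+\frac{8B^2\sqrt s}{t}(M_s-1).
\end{align*}
Insert this in the identity in \eqref{eq:heat}. As $1+\frac12\int_0^1s^{-1/2}ds=2$,
\[
\sum_i\zeta_i\psi_i(y)\le\frac t2\sum_id_i(y)+\frac{72B^2\Gamma(y)}t+R,
\]
where $R$ does not depend on $y$ and $\E_\zeta R\le0$. The definitions of $t$, $\tau$ and $\omega$ give $72B^2\Gamma(y)/t=\frac n2(\epsilon+\lambda\|y\|^2)$. This proves \eqref{eq:offset}.
\end{proof}

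\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Take $h=u=0$, and let $\hat\jmath$ and $\hat b$ be the indices selected by the pilot. Then
\[
m_{ab\hat\jmath}\le U_b-L_a+2\delta_1+\delta_2,\qquad \min_jm_{a\hat bj}\ge\cL(\cdot,a)-2\delta_1-\delta_2.
\]
The remaining reference mass changes each evaluation by at most $B/n$. Hence $S_a(\cdot,0,0)\le4\delta_1+2\delta_2+2B/n$.
\end{proof}

\begin{proof}[Proof of the claim in Example~\ref{ex:rough}]
Consider $T\theta^\circ$ for $T>0$. In each softmax, the options whose logits under $\theta^\circ$ are more than $y$ below the largest have total weight at most $\min(1,e^{-Ty}/\pi_0)$. Integrating this tail shows that the mean regret of each softmax is at most $R_T=C_\nu'(\log(e/\pi_0)/T)^\nu$ at every $x$. Thus $\cE^s(Tf^\circ)\le R_T$ and $S_a\le2R_T$. Minimize $3R_T+\lambda T^2\|\theta^\circ\|^2$ over $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
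For (a) and (b), given $y:\mathcal X\to[-1,1]$, let
\[
q_{0a}=\frac1{2k}\quad(a\in\cA),\qquad q_{11}=\frac{1+y}4,\qquad q_{12}=\frac{1-y}4,\qquad q_{1a}=0\quad(a\ge3).
\]
All upper bounds are equal, so $S_a=0$. The optimal treatment is $1$ where $y>0$ and $2$ where $y<0$, and $\Delta=|y|/2$.

We use two elementary facts. First, any $\varphi_1,\dots,\varphi_k\in\mathcal W$ are, up to a common function, the logits of $f=\frac{k-1}k\sum_a\varphi_aw_a$, and $\|f\|\le\sum_a\|\varphi_a\|$. Second, for $s,s'>0$, the choice $T=[\log(s/s')]_+$ shows that
\begin{equation}\label{eq:elem}
\inf_{T\ge0}\{se^{-T}+s'T^2\}\le C_r\,s^{1-r}(s')^r .
\end{equation}

\emph{Part (a).} We use Assouad's method, with a margin construction as in \cite{AT}. Put
\[
\eta=\tfrac14\varepsilon_n^{1/(1+\gamma)},\qquad w=\eta^\gamma,\qquad \ell=\big\lceil\varepsilon_n^{-v(1-r)/(2r)}\big\rceil .
\]
Give mass $w/\ell$ to each point $x_j=j/\ell$, $0\le j<\ell$, and mass $1-w$ to the point $2$. For $\sigma\in\{-1,1\}^\ell$, set $y(x_j)=\eta\sigma_j$ and $y=1$ elsewhere. Then $\Pr(\Delta\le t)\le(2t)^\gamma$ for all $t>0$.

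The discrete Fourier transform gives a trigonometric polynomial with frequencies $0,\dots,\ell-1$ that equals $\sigma_j$ at $x_j$ and whose coefficients have Euclidean norm one. Its real part $\varphi_\sigma$, extended by $\varphi_\sigma(2)=0$, has $\|\varphi_\sigma\|^2\le\ell^{2/v}$. For $T,T_0\ge0$, take the logits
\[
\varphi_1=T\varphi_\sigma+T_01_{\{2\}},\qquad\varphi_2=0,\qquad\varphi_a=-T_0\quad(a\ge3).
\]
Then $\cE^s(f)\le w\eta e^{-T}+ke^{-T_0}$ and $\|f\|^2\le C(T^2\ell^{2/v}+T_0^2)$. By \eqref{eq:elem},
\[
a_\Theta(\lambda)\le C\lambda^r\big\{(w\eta)^{1-r}\ell^{2r/v}+1\big\}\le C_1\lambda^r,
\]
since $w\eta\le\varepsilon_n$ and $\ell\le2\varepsilon_n^{-v(1-r)/(2r)}$. Here $C_1$ depends only on $k,r,v$. All these laws thus belong to $\mathcal P$.

If $\sigma$ and $\sigma'$ differ in one coordinate, the Hellinger affinity of the two laws of $O$ is
\[
\mathrm{aff}=1-\frac w{2\ell}\big(1-\sqrt{1-\eta^2}\big)\ge1-\frac{w\eta^2}{2\ell}.
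\]
The total variation distance between the sample laws is at most $(1-\mathrm{aff}^{2n})^{1/2}\le(nw\eta^2/\ell)^{1/2}$, which is at most $1/4$ by \eqref{eq:rate}. For uniformly drawn $\sigma$, every learner therefore misses the optimal treatment at $x_j$ with probability at least $3/8$. Its average excess risk is at least $\frac38\cdot\frac{w\eta}2=\frac3{16}4^{-(1+\gamma)}\varepsilon_n$.

\emph{Part (b).} Let $X$ be uniform on $2n$ points, and choose the values of $y$ at these points independently and uniformly from $\{1/2,1\}$. Then $\Delta\ge1/4$ and $g^*=1$. The constant logits $(T_0,0,\dots,0)$ and \eqref{eq:elem} show that these laws belong to $\mathcal P$, after enlarging $C_1$ if necessary. At least half of the points do not occur in the sample. At each of them, $L_1$ is conditionally uniform on $\{3/8,1/2\}$, so every estimate has mean absolute error at least $1/16$ there.

\emph{Part (c).} Let $X$ be uniform on $4n^2$ points. Draw $a^*$ uniformly from $\{1,2,3\}$, and independent uniform signs $z(x)$ at these points, with $z=1$ elsewhere. Set
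\[
q_{0a^*}=\tfrac16-2\delta z,\quad q_{1a^*}=\tfrac16,\qquad q_{0a}=\tfrac16,\quad q_{1a}=\tfrac16+\delta z\quad(a\ne a^*).
\]
These numbers are nonnegative and sum to one. We have $\cL(x,a^*)=2/3$ and, for $a\ne a^*$,
\[
\cL(x,a)=\tfrac23+2\delta[z]_+-\delta z=\tfrac23+\delta.
\]
With uniform references, $\underline\cL_0(x,a)=2/3$ for every $a$, and $\overline\cL_0=\cL$. Hence $g^*=a^*$ and $S_a=\Delta=\delta$.

With probability at least $3/4$ the sampled covariates are distinct. Conditionally on distinct covariates and on $a^*$, averaging over the signs makes the pairs $(Y_i,A_i)$ independent and uniform. On this event the sample carries no information about $a^*$. The average excess risk of any learner is therefore at least $\frac34\cdot\frac23\delta=\delta/2$.
\end{proof}

\end{document}
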